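# Limits of Plane Reproduction in Implicit Geometric Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gropp et al. (2020) proved that a linear model trained on a planar point cloud with an Eikonal penalty recovers the plane with probability one. We show that this guarantee does not extend to Softplus networks on $\mathbb R^3$ trained without normals.

Take any finite planar cloud and any 1-Lipschitz function $F$ vanishing on it. Consider a sufficiently wide network with at least three hidden layers, two of them after the skip connection if there is one. We add points in the same plane, arbitrarily near the given ones, so that the loss acquires a spurious local minimum approximating $F$ on a prescribed ball. A barrier surrounds this minimum and traps an open set of initializations. With an octahedron as the shape, the result holds at every depth as soon as all widths are at least six.

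These results allow any Eikonal weight when the data term is a sum, as in the linear theory. For an averaged data term they need a small weight. For one hidden layer of even width at least six, we give a cloud on which descent is trapped for every weight.

## 1. Introduction

A surface can be stored as the zero set of a multilayer perceptron (MLP),
$$\mathcal M=\{x\in\mathbb R^3 : f(x;\theta)=0\}.$$
Gropp et al. (2020) fit such a surface to a point cloud $\mathcal X$ by asking $f$ to vanish on $\mathcal X$ and to have a gradient of unit length. Many functions meet both requirements, yet training usually finds a reasonable one. They call this effect *implicit geometric regularization*.

Their theoretical support for it is *plane reproduction*. For the linear model and a cloud spanning a plane, the only local minima are the two signed distance functions of that plane, and gradient descent almost surely finds one of them. They suggest that the analysis may apply locally to an MLP, and leave nonlinear models open.

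This paper asks how far the guarantee can be extended. There is reason to be hopeful. The data term has no spurious local minima. Under Gaussian sampling, the only nonconstant local minima of the Eikonal term are signed distances to planes, at any width and depth (Proposition 1). Nevertheless, the sum of the two terms can have a local minimum near essentially any shape, even when the data are exactly planar.

The contributions are:

- **Arbitrary shapes.** Every planar cloud is Hausdorff-close to another planar cloud for which a sufficiently large network is trapped near a prescribed 1-Lipschitz function vanishing on the original points (Theorem 1).
- **All widths from six on.** Plane reproduction fails for all such architectures, including the eight-layer network of Gropp et al. (Theorem 2).
- **Averaged data terms.** The first two results concern a summed data term. For one hidden layer of even width at least six, the failure persists for the averaged loss with any Eikonal weight (Theorem 3).

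As in the linear theory, no normals are used. The clouds depend on the architecture.

## 2. Method

**Networks.** Let
$$\sigma_T(t)=T\log(1+e^{t/T})\quad(T>0),\qquad \sigma_0(t)=t_+ .$$
We call $T$ the temperature. A Softplus network has $L\ge1$ hidden layers with activation $\sigma_{1/\beta}$ and an affine output. All weights and biases are trained.

We allow one skip connection, which appends $x$ to the input of hidden layer $m\ge2$. If there is none, we put $m=1$. Since $\sigma_T(t)=T\sigma_1(t/T)$, changing a positive temperature amounts to an invertible linear change of parameters.

**Loss.** For $p\in\{1,2\}$ and $\lambda>0$, let
$$\ell(\theta)=\sum_{x\in\mathcal X}|f(x;\theta)|^p+\lambda\,\mathcal E_{\mathcal D}(\theta),\qquad 
\mathcal E_{\mathcal D}(\theta)=\mathbb E_{x\sim\mathcal D}\big(\|\nabla_x f(x;\theta)\|^p-1\big)^2. \tag{1}$$
The case $p=2$ is the loss analyzed by Gropp et al. The case $p=1$, divided by $|\mathcal X|$, is their training loss without normals, with Eikonal weight $\lambda/|\mathcal X|$.

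After a rigid motion, the plane containing the data is
$$\mathcal H=\{z=0\},\qquad z=x_1+x_2+x_3=\mathbf 1\cdot x .$$
Any point of the plane can serve as the origin. If all widths are at least two, the identity $\sigma_T(t)-\sigma_T(-t)=t$ shows that the network represents $z/\sqrt3$. The global minimum of $\ell$ is then zero whenever $\mathcal X\subset\mathcal H$.

**Distribution $\mathcal D$.** We consider two choices.

- **(D1)** A fixed distribution with a density that is positive near the origin.
- **(D2)** The cloud-dependent rule of Gropp et al. Half the mass is uniform on a fixed box with the origin in its interior. The other half is an equal mixture of isotropic Gaussians centered at the points of $\mathcal X$, each with standard deviation equal to the distance to the 50th nearest neighbor.

Let $\mathcal D_0$ be $\mathcal D$ in (D1) and the uniform distribution on the box in (D2). In both cases $\mathcal E_{\mathcal D}\ge\frac12\mathcal E_{\mathcal D_0}$.

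**Traps.** A *trap* is a compact set $B$ of parameters with $\min_B\ell<\min_{\partial B}\ell$.

**Lemma 1.** *If $B$ is a trap, then $\mathcal U=\{\theta\in B:\ell(\theta)<\min_{\partial B}\ell\}$ is nonempty and open, and contains a local minimum. No continuous path with nonincreasing loss leaves $\mathcal U$. If $p=2$ and $\mathcal D$ has a finite second moment, gradient descent with a sufficiently small fixed step never leaves $\mathcal U$.*

*Proof.* Only the last claim needs an argument. Locally uniformly in $\theta$, the gradient $\nabla_xf$ is bounded, and its first and second $\theta$-derivatives grow at most linearly and quadratically in $x$. Hence $\ell$ is $C^2$.

By compactness and the descent lemma, there is a step-size threshold below which the loss along the whole step from any $\theta\in B$ is at most $\ell(\theta)$. A step from $\mathcal U$ therefore cannot meet $\partial B$. ∎

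**Outline of the construction.** We start from a ReLU network with unit gradient, smooth it, and place many data points on a short arc of its zero set in $\mathcal H$. A transcendence argument shows that this arc locally determines almost all the parameters. The exceptions are the output scale and the input weights normal to $\mathcal H$, which planar data can never determine. We design the ReLU network so that the Eikonal term holds these remaining parameters in place.

## 3. Previous work and discussion

### 3.1 Eikonal losses

Gropp et al. already note that the constraints have many solutions. Approximating Lipschitz functions by exact Eikonal solutions is classical (Dacorogna and Marcellini, 1999). The question here is whether these solutions can trap the training of a smooth network.

Lipman (2021) analyzes a different loss, based on phase transitions. Yang et al. (2023) find an instability of the Eikonal gradient flow in the continuum limit. ViscoReg (2025) adds viscosity to select a solution. We know of no earlier construction of traps for (1) on exactly planar data at arbitrary width and depth.

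### 3.2 Local minima and identifiability

Spurious minima are well studied in regression (Yun et al., 2019; Christof and Kowalczyk, 2022). The closest result is that of Ding et al. (2019), who produce them for wide and deep smooth networks by choosing the labels. In (1) every label is zero, and the regression term alone has no spurious minima.

Minima obtained by duplicating neurons (Fukumizu and Amari, 2000) can have escape paths of nonincreasing loss (Petzka and Sminchisescu, 2018). A trap excludes such paths. Passing from an isolated minimizer of a singular limit to nearby local minimizers is an idea of Kohn and Sternberg (1989).

Recovery of parameters from the whole network function is studied by Fefferman (1994), Vlačić and Bölcskei (2020), and Grillo and Montúfar (2026). We need an infinitesimal version that uses only one arc of the zero set. We derive it from a theorem of Ax (1971).

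## 4. Analysis of the nonlinear model and plane reproduction

### 4.1 The two terms separately

We first recall a classical fact (see Caffarelli and Crandall, 2010).

**Lemma 2.** *A smooth function with $\|\nabla f\|=1$ on $\mathbb R^3$ is affine.*

*Proof.* Since $\nabla^2f\,\nabla f=0$, gradient lines are straight. Thus $f(x+tu)=f(x)+t$ for $u=\nabla f(x)$ and all $t$. The Lipschitz bound gives
$$t-\|y-x-tu\|\le f(y)-f(x)\le -t+\|y-x+tu\|.$$
Both bounds tend to $u\cdot(y-x)$ as $t\to\infty$. ∎

**Proposition 1.** *For every Softplus architecture, each local minimum of the data term is global. If $\mathcal D$ is a nondegenerate Gaussian, then at each local minimum of $\mathcal E_{\mathcal D}$ the network is either constant or a signed distance function of a plane.*

*Proof.* Shrinking the output layer decreases a positive data term, which proves the first claim.

Let $\mathcal D=N(\bar x,\Sigma)$. Let $f$ be a nonconstant local minimizer of $\mathcal E_{\mathcal D}$, and put $r=(\|\nabla f\|^p-1)^2$, a bounded continuous function. The functions
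$$\tau^{-1/2}f\big(t+\sqrt\tau\,(x-\bar x)\big),\qquad t\in\mathbb R^3,\ \tau>0,$$
are networks of the same architecture, with parameters continuous in $(t,\tau)$. Their Eikonal term is
$$u(t,\tau)=\mathbb E_{\eta\sim N(0,\Sigma)}\,r(t+\sqrt\tau\,\eta).$$

This function solves $\partial_\tau u=\frac12\operatorname{tr}(\Sigma\nabla_t^2u)$ and has a local minimum at $(\bar x,1)$. By the strong minimum principle it is constant on a backward cylinder. It is real analytic, so it is constant everywhere. Letting $\tau\to0$ shows that $r$ is constant.

By continuity, $\|\nabla f\|$ is a positive constant. Minimality under output scaling makes this constant 1, and Lemma 2 applies. ∎

### 4.2 Traps for the full loss

**Theorem 1.** *Let $\mathcal X_0\subset\mathcal H$ be finite with $0\in\mathcal X_0$. Let $F:\mathbb R^3\to\mathbb R$ be 1-Lipschitz and vanish on $\mathcal X_0$, and let $\delta,R>0$. There is $N_0$ with the following property.*

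*Take any architecture with $L\ge m+2$ and all hidden widths at least $N_0$. Take any $\beta,\lambda>0$, any $p\in\{1,2\}$, and $\mathcal D$ as in (D1) or (D2). Then there are a finite cloud $\mathcal X$ and a trap $B$ for (1) such that:*

1. *$\mathcal X_0\subset\mathcal X\subset\mathcal H$, and every point of $\mathcal X$ is within $\delta$ of $\mathcal X_0$;*
2. *$|f(x;\theta)-F(x)|<\delta$ for all $\theta\in B$ and $\|x\|\le R$;*
3. *$0<\min_B\ell<\delta$.*

**Theorem 2.** *Let $F(x)=(\|x\|_1-1)/\sqrt3$, and let $\mathcal X_0$ consist of the six permutations of $(\frac12,-\frac12,0)$. Then the conclusion of Theorem 1 holds for every architecture with $L\ge1$ and all hidden widths at least six.*

We record three consequences before turning to the proofs.

First, the trapped minima are spurious, because the plane has zero loss. In the smooth setting of Lemma 1, small-step gradient descent from any initialization with an everywhere positive density stays near $F$ forever with positive probability. Both theorems of the linear analysis therefore fail for these networks.

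Second, $F$ may be the signed distance function of any closed surface through $\mathcal X_0$. It may also be the distance to $\mathcal X_0$ itself, however densely $\mathcal X_0$ samples a region of the plane.

Third, the assumptions on $F$ are the right ones for minima of small loss. Suppose that networks with loss tending to zero converge uniformly on a ball that contains $\mathcal X_0$ and on which the density of $\mathcal D_0$ is bounded below. Their limit vanishes on $\mathcal X_0$. It is 1-Lipschitz on the ball, by weak lower semicontinuity of $\int(\|\nabla f\|-1)_+^2$.

### 4.3 The limit of zero temperature

In this subsection each neuron may have its own temperature $T_j\ge0$. Call $x$ *regular* if, for every neuron of temperature zero, the preactivation is either nonzero at $x$ or identically zero near $x$.

Almost every point is regular. Indeed, by induction over the layers, the preactivations are analytic on an open set of full measure. On each component of that set, each of them vanishes identically or only on a null set.

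**Lemma 3.** *The function $f$ is jointly continuous in the input, parameters and temperatures. Its chain-rule gradient, with $\sigma_0'(0)=0$, is jointly continuous wherever the input is regular. For a fixed $\mathcal D$ with a density, $\mathcal E_{\mathcal D}$ is continuous in the parameters and temperatures.*

*Proof.* The first claim is immediate. For the second, argue by induction over the layers. A neuron with preactivation $\zeta$ has gradient $\sigma_T'(\zeta)\nabla\zeta$. If the limiting $T$ or $\zeta$ is nonzero, both factors converge. Otherwise regularity makes the second factor tend to zero, while the first stays in $[0,1]$.

At regular points the chain-rule gradient is the true gradient. It is bounded in terms of the weights, so dominated convergence gives the last claim. ∎

### 4.4 An arc determines the restricted network

Use linear coordinates $y=(y_1,y_2)$ on $\mathcal H$. The restriction $g=f|_{\mathcal H}$ is a network in $y$. Its parameters are those of $f$, except for the normal components of the weights acting on $x$.

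We use the following case of Theorem 3 of Ax (1971).

**Ax's theorem.** *Let $u_1,\dots,u_r$ be germs of analytic functions of one variable, no nontrivial rational combination of which is constant. Then $\mathbb C(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

**Lemma 4.** *Fix a common temperature $T>0$, and let all hidden widths be at least two. The following holds for almost every choice of a point $y^*\in\mathcal H$ and of the parameters of $g$ other than its output bias.*

*Choose that bias so that $g(y^*)=0$. Then $\nabla g(y^*)\ne0$. If $\Gamma$ is a sufficiently short arc of $\{g=0\}$ around $y^*$, the only first-order parameter variations with $\dot g=0$ on $\Gamma$ are rescalings of the output layer.*

*Proof.* Number the neurons $1,\dots,n$ in order of layers. Write $\zeta_j$ for the preactivations, $h_j=\sigma_T(\zeta_j)$ and $\omega_j=\sigma_T'(\zeta_j)$. Then $g=c+\sum_{\text{last layer}}a_jh_j$.

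*Step 1: generic parameters.* For a nonzero rational vector $(\rho,\rho')$, put $S=\sum_j(\rho_j\zeta_j+\rho_j'h_j)$. The determinant $\det(\nabla S,\nabla g)$ is analytic in $y$ and the parameters, and does not involve $c$. We claim that it is not identically zero.

Choose $y$ and the hidden parameters so that the vectors $\nabla h_j(y)$ of each layer span $\mathbb R^2$, and so that $\rho_j+\rho_j'\omega_j\ne0$ whenever $(\rho_j,\rho_j')\ne0$. Both conditions hold generically. We have
$$\nabla S=\sum_j(\rho_j+\rho_j'\omega_j)\nabla\zeta_j .$$
If this vanishes, take the largest $j$ with $(\rho_j,\rho'_j)\neq0$. Perturb its incoming weights and bias slightly, keeping $\zeta_j(y)$ fixed and changing $\nabla\zeta_j(y)$. Exactly one term of the sum changes, so now $\nabla S\ne0$. The output weights can then make $\nabla g$ independent of $\nabla S$. This proves the claim.

There are countably many vectors $(\rho,\rho')$. So, outside a null set, all these determinants are nonzero at $y^*$ and all weights are nonzero. The zero set near $y^*$ is then an analytic arc $\Gamma$, and no $S$ is constant on it.

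*Step 2: algebraic independence.* Apply Ax's theorem along $\Gamma$ to the $2n$ functions $\zeta_j/T$ and $h_j/T$. The resulting field has transcendence degree at least $2n+1$. Now
$$e^{\zeta_j/T}=\frac{\omega_j}{1-\omega_j},\qquad e^{h_j/T}=\frac1{1-\omega_j}.$$
Each $\zeta_j$ is affine in $y$ and the earlier $h_i$. On $\Gamma$, the equation $g=0$ expresses $h_n$ affinely in the other $h_i$. The field is therefore contained in the one generated by the $2n+1$ functions
$$y_1,\ y_2,\ h_1,\dots,h_{n-1},\ \omega_1,\dots,\omega_n. \tag{2}$$
These functions must be algebraically independent on $\Gamma$.

*Step 3: variations.* Backpropagation gives
$$\dot g=\dot c+\sum_{\text{last layer}}\dot a_jh_j+\sum_{j=1}^n\Pi_j(\omega)\,V_j .$$
Here $V_j$ is the affine function of the inputs of neuron $j$ whose coefficients are the variations of its weights and bias. The polynomial $\Pi_j$ is a sum over paths from $j$ to the output. Each path contributes the product of its weights and of its variables $\omega_i$, including $\omega_j$.

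A monomial determines its path, so $1,\Pi_1,\dots,\Pi_n$ are nonzero polynomials with disjoint sets of monomials. Suppose that $\dot g=0$ on $\Gamma$. Eliminating $h_n$ turns this into a polynomial identity in the variables (2). Comparing coefficients shows that every $V_j$ has zero coefficients and that $(\dot a,\dot c)$ is proportional to $(a,c)$. ∎

### 4.5 From rigid networks to traps

**Change of coordinates.** Let $\theta_0$ be a ReLU parameter with a nonzero output weight, numbered $a_n$. Near $\theta_0$ we use coordinates $(\xi,s,v)$:

- $v$ lists the changes, along $\mathbf 1$, of all weight vectors acting on $x$;
- the output layer is $s(\hat a,\hat c)$, where $\hat a_n$ is fixed at its value in $\theta_0$;
- $\xi$ lists all remaining coordinates.

Thus $\theta_0=(\xi_0,1,0)$, and $f|_{\mathcal H}=s\,g(\cdot\,;\xi)$ does not depend on $v$.

We call $\theta_0$ *rigid* if two conditions hold. Its function $F_0$ is non-affine and has unit gradient almost everywhere. At temperature zero, $(1,0)$ is an isolated zero of $(s,v)\mapsto\mathcal E_{\mathcal D_0}(\xi_0,s,v)$.

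**Proposition 2.** *Let all hidden widths be at least two, and let $\theta_0$ be rigid. Suppose that $F_0$ vanishes on a nonempty finite set $\mathcal X_0\subset\mathcal H$. Then the conclusion of Theorem 1 holds for this architecture, with $F=F_0$ and any $\delta,R>0$.*

*Proof.* It suffices to construct a trap at one positive temperature. Decrease $\delta$ and increase $R$ so that no affine function is within $\delta$ of $F_0$ on the ball of radius $R$.

*The Eikonal barrier.* Choose a small closed ball $K\subset\{s\ge\frac12\}$ around $(1,0)$. By rigidity and Lemma 3, there are $r,\mu>0$, with $\lambda\mu<\delta$, such that the following holds for $\|\xi-\xi_0\|\le2r$ and $0\le T\le r$. Property 2 holds for all $(s,v)\in K$, and
$$\mathcal E_{\mathcal D_0}(\xi,s,v)\ge2\mu\qquad\text{for }(s,v)\in\partial K. \tag{3}$$

*The center.* Fix $o\in\mathcal X_0$. Choose a small vector $b$ such that $o+b$ is regular for $\theta_0$ and $\|\nabla F_0(o+b)\|=1$. The network $F_0(\cdot+b)-F_0(o+b)$ differs from $\theta_0$ only in its biases. At $o$ it is regular, vanishes, and has unit gradient.

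Now take a small $T>0$. Perturb $\xi$ and $o$ slightly to obtain $\xi^*$ and $y^*$ as in Lemma 4. Fixing $\hat a_n$ is harmless, since the conclusion of that lemma is invariant under output scaling.

Write $\theta^*=(\xi^*,1,0)$, $f^*=f(\cdot\,;\theta^*)$ and $e=(\|\nabla f^*\|^p-1)^2$. By Lemma 3, taking $b$ small and then the other changes small gives $\|\xi^*-\xi_0\|\le r$, $\|y^*-o\|<\delta$ and
$$\sum_{x\in\mathcal X_0}|f^*(x)|^p+\lambda\mathcal E_{\mathcal D_0}(\theta^*)+\lambda e(y^*)<\frac{\lambda\mu}2. \tag{4}$$

Let $\Gamma$ be an arc of the zero curve around $y^*$, lying within $\delta$ of $o$. The function $e$ is bounded and continuous. We may therefore take $\Gamma$ so short that $e$ has mean at most $e(y^*)+\mu/4$ under every isotropic Gaussian centered on $\Gamma$ with standard deviation at most $\operatorname{diam}\Gamma$.

*The data barrier.* By Lemma 4, the vectors $\nabla_\xi g(y;\xi^*)$ with $y\in\Gamma$ span the $\xi$-space. Choose a finite set $Y\subset\Gamma$ for which they still span. Then $\xi^*$ is an isolated common zero of the functions $g(y;\cdot)$, $y\in Y$.

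Take a small $r'\in(0,r]$. By compactness, there are $\gamma>0$ and neighborhoods $\Gamma_y\subset\Gamma$ of the points $y\in Y$ with this property: whenever $\|\xi-\xi^*\|=r'$, we have $|g(\cdot\,;\xi)|\ge\gamma$ throughout at least one $\Gamma_y$.

Form $\mathcal X$ by adding to $\mathcal X_0$ a set of $M$ distinct points from each $\Gamma_y$, where $M(\gamma/2)^p\ge\lambda\mu$. Put
$$B=\{\|\xi-\xi^*\|\le r'\}\times K.$$
Where $\|\xi-\xi^*\|=r'$, the data term is at least $\lambda\mu$. Where $(s,v)\in\partial K$, inequality (3) gives $\lambda\mathcal E_{\mathcal D}\ge\lambda\mu$. Hence $\ell\ge\lambda\mu$ on $\partial B$.

*The loss inside.* The added points contribute nothing to the data term at $\theta^*$. In case (D1), inequality (4) gives $\ell(\theta^*)<\lambda\mu$.

In case (D2), also take $M>50$, and so large that $(|\mathcal X_0|/|\mathcal X|)\sup e\le\mu/4$. The Gaussian mixture then gives $e$ a mean of at most $e(y^*)+\mu/2$, and (4) again yields $\ell(\theta^*)<\lambda\mu$. In both cases $B$ is a trap with $\min_B\ell<\delta$.

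Finally, suppose that some $\theta\in B$ had zero loss. Then $\|\nabla f\|^2=1$ near the origin, and hence everywhere by analyticity. Lemma 2 would make $f$ affine, contrary to the choice of $\delta$ and $R$. ∎

### 4.6 Construction of rigid networks

Every normal weight must be detected by the Eikonal term. The construction therefore uses every neuron of layers $1$ and $m$.

**The first layers.** Divide layer 1 into three families, indexed by $k=1,2,3$. Each family has exactly one *negative* neuron and at least one *positive* neuron. Including the normal perturbations $v$, a family with scalar input $t$ supplies the two quantities
$$A^+(t)=\operatorname*{mean}_{j\text{ positive}}\,(t+v_jz)_+,\qquad A^-(t)=(-t-v_-z)_+ .$$
Without a skip connection, set $\Phi_k^\pm=A_k^\pm(x_k)$.

With a skip connection, copy the six nonnegative quantities $A_k^\pm(x_k)$ through the intervening layers. Divide layer $m$ into families $\tilde A_k^\pm$ in the same way. Its skip weights consist only of the normal perturbations. Set
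$$\tau_k=\pi A_k^+(x_k)-A_k^-(x_k),\qquad 
\Phi_k^+=\frac1\pi\tilde A_k^+(\tau_k),\qquad \Phi_k^-=\tilde A_k^-(\tau_k).$$
The transcendence of $\pi$ will prevent one layer from undoing a perturbation of the other. Unused neurons in other layers get zero weights and biases.

In both cases $\Phi_k^\pm=(\pm x_k)_+$ at $v=0$. In general, $\Phi_k^\pm$ is a piecewise linear, positively homogeneous function of $(x_k,z)$. Its $z$-derivative is $O(\|v\|)$, and its neurons switch only where $|x_k|\le C\|v\||z|$.

**Lemma 5.** *Fix $k$, a sign $\epsilon$, and $z\ne0$. Where it exists, the slope $\kappa=\partial_{x_k}(\Phi_k^++\epsilon\Phi_k^-)$, taken at fixed $z$, lies in a finite set independent of $v$ and $z$. Suppose that $|\kappa|=1$ for almost every $x_k$. Then the normal perturbations of family $k$ have a common value $\alpha_k$ in layer 1 and vanish in the skip layer.*

*Proof.* Let $a\in[0,1]\cap\mathbb Q$ be the fraction of active positive neurons in the first-layer family. Let $b\in\{0,1\}$ indicate whether its negative neuron is active.

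Without a skip connection, $\kappa=a-\epsilon b$. So $|\kappa|=1$ forces $(a,b)=(1,0)$ or $(0,1)$.

With a skip connection, define $a',b'$ likewise for layer $m$. Then
$$\kappa=(\pi a+b)\Big(\frac{a'}\pi-\epsilon b'\Big)=aa'-\epsilon bb'-\epsilon\pi ab'+\frac{a'b}\pi .$$
If $|\kappa|=1$, transcendence gives $ab'=a'b=0$ and $|aa'-\epsilon bb'|=1$. Hence $(a,b,a',b')$ is $(1,0,1,0)$ or $(0,1,0,1)$.

In either case, all neurons of the family switch at the same value of $x_k$. In layer 1 this means that their normal perturbations agree. In the skip case, $\tau_k$ is then strictly increasing in $x_k$ and vanishes at the switch. The normal perturbations in layer $m$ must therefore be zero. ∎

Call a finite set $U$ of unit vectors *admissible* if it has two properties. In each coordinate, its entries are nonzero and pairwise distinct. No nonzero quadratic form vanishes on all of $U$. A generic set of at least six unit vectors is admissible. Write $h_U(x)=\max_{u\in U}u\cdot x$.

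**Lemma 6.** *Suppose that the remaining layers compute one of the following functions. Then the network at $(s,v)=(1,0)$ is rigid.*

*(a) $f=\dfrac{s}{\sqrt3}\Big(\sum_k(\Phi_k^++\Phi_k^-)-1\Big)$.*

*(b) $f=sF_0(\Phi)$, where $\Phi_k=\Phi_k^+-\Phi_k^-$. Here $F_0$ is continuous and piecewise affine, has unit gradient almost everywhere, and equals $h_U$ near the origin for an admissible $U$.*

*Proof.* Only isolation needs proof. Suppose that $(s,v)$ is close to $(1,0)$ and $\mathcal E_{\mathcal D_0}=0$. Near the origin, $f-f(0)$ is positively homogeneous. Its homogeneous extension therefore has unit gradient almost everywhere on $\mathbb R^3$. We work with this extension, which in case (b) is $s\,h_U(\Phi)$.

Fix $k$. Choose $x^0$ with $x_k^0=0$ and with the other coordinates and $z$ nonzero. In case (b), admissibility also lets us require a unique maximizer $u\in U$ of $u\cdot x^0$. On a fixed small neighborhood of $x^0$,
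$$\nabla f=u_k\kappa\,e_k+\sum_{l\ne k}u_le_l+o(1)$$
uniformly as $(s,v)\to(1,0)$. In case (b), $\kappa$ is the slope of Lemma 5 with $\epsilon=-1$. In case (a), $\epsilon=1$ and the entries of $u$ are $\pm1/\sqrt3$. In both cases
$$\|\nabla f\|^2=1+u_k^2(\kappa^2-1)+o(1),\qquad u_k\ne0 .$$

Since $\kappa$ ranges over a fixed finite set, $|\kappa|=1$ almost everywhere near $x^0$. For some $z$ near $z(x^0)$, this holds for almost every $x_k$ in a fixed interval around zero. For small $v$ that interval contains all the switches, and outside it $|\kappa|=1$ automatically. Lemma 5 now gives
$$\Phi_k^\pm=(\pm q_k\cdot x)_+,\qquad q_k=e_k+\alpha_k\mathbf 1 .$$
It remains to show that $\alpha=0$ and $s=1$.

In case (a), $s^2\|\pm q_1\pm q_2\pm q_3\|^2=3$ for all choices of signs. The $q_k$ are therefore pairwise orthogonal, which means
$$(1+3\alpha_k)(1+3\alpha_l)=1\qquad(k\ne l). \tag{5}$$
The only solution near zero is $\alpha=0$, and then $s=1$.

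In case (b), $\Phi=Qx$ with $Q=I+\alpha\mathbf 1^{\mathsf T}$ invertible. Every $u\in U$ is the unique maximizer on some open cone, so $s\|Q^{\mathsf T}u\|=1$ for all $u\in U$. Admissibility gives $s^2QQ^{\mathsf T}=I$. Since $Q$ fixes $\mathcal H$ pointwise, $s=1$ and $Q$ is either the identity or the reflection in $\mathcal H$. As $Q$ is near the identity, $\alpha=0$. ∎

*Proof (Theorem 2).* Use Lemma 6(a). Any layers after layer $m$ copy the nonnegative sum $\sum_k(\Phi_k^++\Phi_k^-)$. Six neurons per layer suffice, and Proposition 2 applies. ∎

*Proof (Theorem 1).* Take a small $\varepsilon>0$ and an admissible $U$ with $(1-\varepsilon)\|x\|\le h_U(x)\le\|x\|$. Let $\mathcal P$ be a finite set containing $\mathcal X_0$ and an $\varepsilon$-net of the ball of radius $R$. Define
$$F_0(x)=\min_{y\in\mathcal P}\big\{(1-2\varepsilon)F(y)+h_U(x-y)\big\}.$$
This function is continuous and piecewise affine, with gradients in $U$.

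For distinct $y,y'\in\mathcal P$,
$$(1-2\varepsilon)F(y')+h_U(y-y')\ge(1-2\varepsilon)F(y)+\varepsilon\|y-y'\| .$$
So near each $y\in\mathcal P$ the minimum is attained by $y$ itself. In particular, $F_0$ vanishes on $\mathcal X_0$ and equals $h_U$ near the origin.

On the ball we have $(1-2\varepsilon)F\le F_0\le(1-2\varepsilon)F+2\varepsilon$ and $|F|\le R$. Hence $|F_0-F|\le2\varepsilon(R+1)$, which is less than $\delta/2$ for small $\varepsilon$.

Every continuous piecewise affine function on $\mathbb R^d$ with finitely many pieces is a ReLU network with $\lceil\log_2(d+1)\rceil$ hidden layers (Arora et al., 2018, Theorem 2.1). For $d=3$ this is two layers. Let $N_0\ge6$ bound their widths for $F_0$.

Place these two layers after layer $m$, with input $\Phi$. Carry the result through any later layers using $t=t_+-(-t)_+$. The resulting network is rigid by Lemma 6(b). Proposition 2, applied with $\delta/2$, completes the proof. ∎

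## 5. Analysis of the averaged loss

The clouds of Section 4 may be very large, so the weight $\lambda/|\mathcal X|$ in the averaged loss may be very small. For one hidden layer we can fix the cloud before choosing $\lambda$. The normalization of the data term then no longer matters.

Let $N\ge6$ be even, and choose $0=t_0<t_1<\dots<t_{N-6}<\frac14$. Put
$$Z(t)=t_++(-t)_++2\sum_{i=1}^{N-6}(-1)^i(t-t_i)_+,\qquad 
F_N(x)=\frac{|x_1|+|x_2|+Z(x_3)-1}{\sqrt3}.$$
This is a ReLU network of width $N$ with unit gradient almost everywhere. It has three *double* creases $x_k=0$, each made by two neurons, and $N-6$ *simple* creases.

On $\mathcal H$, use the coordinates $t=x_3$ and $d=x_1-x_2$. The zero set is $\max(|t|,|d|)+Z(t)=1$. The equation $|t|+Z(t)=1$ has exactly two roots, $-\frac12$ and some $t^*\ge\frac12$. The zero set is therefore a closed polygon, made of the two graphs $d=\pm(1-Z(t))$ over $[-\frac12,t^*]$ and two end segments. Each vertex lies on exactly one crease, and each crease contains two vertices.

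**Theorem 3.** *Let $\mathcal X$ be a finite subset of this polygon containing two interior points of each edge, so that $4N-12$ points suffice. Consider one hidden Softplus layer of width $N$. Take any $\beta,\lambda,\delta,R>0$, any $p\in\{1,2\}$, and any $\mathcal D$ with an everywhere positive density.*

*There is a nonempty open set of parameters that no continuous path with nonincreasing loss can leave. Throughout this set, $|f-F_N|<\delta$ on the ball of radius $R$.*

This includes rule (D2) when $|\mathcal X|>50$, and the averaged loss with the weight $0.1$ used by Gropp et al. The open set is unbounded, so we do not claim that it contains a local minimum.

*Proof (Theorem 3).* Write
$$f=c+\sum_ja_j\,\sigma_{T_j}(\varphi_j(x)),$$
where each $\varphi_j$ is affine with unit gradient. For positive $T_j$, these are coordinates on the Softplus networks with nonzero input weights. We also allow $T_j=0$. We claim that the parameters of $F_N$ are an isolated zero of $\ell$ in this enlarged space. Let $f$ be a nearby network with zero loss.

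*The creases are sharp.* Take a small fixed ball centered on one crease of $F_N$ and meeting no other. There
$$\|\nabla f\|^2=\frac{2+\kappa^2}{3}+o(1).$$
In terms of the activation derivatives $\omega_j\in[0,1]$, we have $\kappa=\omega_+-\omega_-$ at a double crease and $\kappa=\pm(1-2\omega_j)$ at a simple one.

If a neuron of this crease has $T_j>0$, then $\omega_j$ is close to $\frac12$ on an open subset of the ball, where $|\kappa|\le\frac34$. This contradicts zero loss, so all $T_j=0$. If the two neurons of a double crease had different zero planes, then $\kappa=0$ on an open set, again a contradiction. Thus $f$ is an affine function plus $\sum_iA_i|\varphi_i|$, with one term for each crease.

*The data determine $f|_{\mathcal H}$ up to scale.* Each edge $E$ of the polygon determines a sign pattern of the creases. Let $f^E$ and $F_N^E$ be the corresponding affine functions on $\mathcal H$. The two data points on $E$ keep this sign pattern under small perturbations, so $f^E=s_EF_N^E$ for a scalar $s_E$.

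If $E$ and $E'$ meet on crease $i$, then $f^E-f^{E'}=\pm2A_i\varphi_i|_{\mathcal H}$ vanishes at their common vertex. Each crease contains two vertices, so its line in $\mathcal H$ is unchanged. On this line, $F_N^E=F_N^{E'}$ is not identically zero. Hence $s_E=s_{E'}$.

The polygon is connected, so all $s_E$ equal one number $s$ near 1. On $\mathcal H$, every $A_i\varphi_i$ and the affine part are therefore $s$ times their original values.

*The Eikonal term determines the rest.* Crease $i$ now has a normal vector $q_i=e_{k(i)}+\alpha_i\mathbf 1$ with $\alpha_i$ small. Where two creases with different $k(i)$ cross, the four adjacent gradients have equal length. This forces the two normals to be orthogonal. Applying (5) to each triple of creases with distinct $k(i)$ gives $\alpha_i=0$ for all $i$.

Hence $f=s(F_N+\gamma z)$ for some $\gamma$. Both $\mathbf 1/\sqrt3$ and $-\mathbf 1/\sqrt3$ occur as gradients of $F_N$, which forces $\gamma=0$ and $s=1$. The crease planes determine the $\varphi_j$. Linear independence of $1$ and the $N$ ramp functions determines $c$ and the $a_j$. This proves the claim.

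*The barrier.* Take a small compact neighborhood $B$ of this isolated zero in the enlarged space. By Lemma 3, we have $|f-F_N|<\delta$ on the ball throughout $B$, and $\ell\ge\mu>0$ on the relative boundary of $B$.

The points of $B$ with all $T_j>0$ and $\ell<\mu$ form an open set of Softplus parameters. It is nonempty by continuity. A continuous path of Softplus parameters never has $T_j=0$, since that would require an infinite weight. It could therefore leave this set only by raising its loss to $\mu$. ∎

## 6. Conclusions

The probability-one plane reproduction guarantee fails for every Softplus architecture considered here with widths at least six, under both sampling schemes (D1) and (D2). For sufficiently large networks, any 1-Lipschitz function consistent with a planar cloud can be approximated by a trapped local minimum after an arbitrarily small Hausdorff perturbation of that cloud within the plane. A nonlinear theory of implicit geometric regularization must therefore use more than planarity and a random initialization. It must restrict the initialization, the placement of the samples or the weight of the data term, or use an optimizer that crosses barriers.

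Our clouds are specially constructed, and we give no lower bound on the probability of entering a trap. We make no claim about the typical outcome of the geometric initialization used in practice. We leave open the case of exact normal data, the case of curves in $\mathbb R^2$, and the extension of Theorem 3 to deep networks.
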